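# Coded convolution within a deadline when each processor reads only a few pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convolution of two vectors, each cut into $m$ pieces, on processors that may straggle. Each processor reads at most $\ell$ pieces of each vector, combines them linearly, and performs one short convolution. Decoding is linear. We ask how many processors are needed.

When $\ell$ is a power of two with $\ell\le m^{1/(10\log\log m)}$, we show that tolerating any $T$ stragglers takes $(1+o(1))\,m^2\max\{\ell,T+1\}/\ell^2$ processors. Thus the first $\ell-1$ stragglers are asymptotically free, and polynomial codes applied tile by tile use up to three times too many processors.

When each processor finishes independently with a fixed probability $q$, and $\log m\ll\ell\le m^{0.41}$, the answer is $(1+o(1))\,m^2/(q\ell)$, half of what tiled polynomial codes need. This construction uses Nikodym-type sets of integers. In suitable ranges of $\ell$, the two results give the best failure exponent and the earliest reliable deadline under shifted Weibull computation times.

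## I. Introduction

A long convolution can be cut into many short ones and spread over parallel processors, at the risk that a few slow processors make it miss a deadline. Dutta, Cadambe and Grover [1] protected this computation by coding the pieces of one vector, and measured the gain by the exponent of the probability of missing a large deadline. They also asked that encoding be done online, at a cost negligible next to one short convolution. With a central encoder, they obtained this when the number of processors is somewhat smaller than the logarithm of the vector length.

In this paper there is no central encoder. Each processor fetches a few raw pieces and encodes them itself. We call the number $\ell$ of pieces it may read from each vector the *weight*, and ask what coding can achieve at a given weight. We make two contributions.

1. We introduce *reflection codes*. For power-of-two weights up to $m^{1/(10\log\log m)}$, they attain the minimum number of processors for every number of worst-case stragglers, to within a factor $1+o(1)$ (Theorem 2). For other fixed weights we obtain the minimum outside an explicit window of $T$, and come within a factor of two inside it (Theorem 3).
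2. We introduce *Nikodym codes*. For $\log m\ll\ell\le m^{0.41}$, they attain the asymptotic minimum against independent stragglers (Theorem 4).

Section VI turns both results into statements about deadlines.

Without a weight limit, the problem is settled for linear codes. The polynomial codes of Yu, Maddah-Ali and Avestimehr [2] decode from any $2m-1$ processors, and this is optimal [3]. Every processor then depends on all the data. Applying these codes to $\ell\times\ell$ tiles gives weight $\ell$, with about $m^2(2\ell-1+T)/\ell^2$ processors for $T$ stragglers. We show that the factor two in $2\ell-1$, which is unavoidable when $\ell=m$, disappears for small weights.

Sparse encodings have been studied for matrix products, in Short-Dot codes [4] and by Das, Ramamoorthy, Love and Brinton [5], [6]. We take the notion of weight from the latter. Their codes recover every product of two pieces, which here would take at least $m^2$ processors. Convolution needs only certain sums of these products.

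In the absence of stragglers, Karatsuba's method [7] and its variants [8] already exploit this with sparse factors, as does Pan's aggregation technique for matrices [9]. We also use checksums in the manner of Huang and Abraham [10], and iterated product codes in the manner of Elias [11]. We know of no earlier work on the optimal weight–straggler tradeoff for convolution.

## II. Assumptions and Problem Formulation

The vectors $\mathbf a,\mathbf x\in\mathbb R^N$ are to be convolved on $P$ processors, each of which convolves two vectors of length $s\le N$. Write $m=N/s$. In the constructions we pad with zeros so that $m$ is an integer, and denote the consecutive pieces of length $s$ by $\mathbf a_i,\mathbf x_j$ for $0\le i,j<m$. Logarithms are natural.

**Strategies.** In a strategy of weight $\ell$, processor $p$ reads at most $\ell s$ entries of $\mathbf a$ and at most $\ell s$ entries of $\mathbf x$. It maps them linearly to $U_p\mathbf a,V_p\mathbf x\in\mathbb R^s$ and returns $U_p\mathbf a*V_p\mathbf x$. A set of processors is *sufficient* if $\mathbf a*\mathbf x$ is a fixed linear function of their outputs. The strategy *tolerates $T$ stragglers* if every set of $P-T$ processors is sufficient.

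Let $P^*(m,\ell,T)$ be the least $P$ for which such a strategy exists. Our bounds on it hold for every $s$.

**Computation time.** We use the model of [1]. Processors are independent, and each finishes by time $t$ with probability
$$F_s(t)=1-\exp\left(-\mu^\alpha\Big(\frac{t}{2Cs\log 2s}-1\Big)^\alpha\right),\qquad t\ge 2Cs\log 2s,$$
where $C,\mu,\alpha>0$ are fixed. Only the short convolutions are timed. In our codes, forming the two inputs costs a processor $O(\ell s)$ operations, which is negligible whenever $\ell=o(\log s)$. We do not count the time taken by reconstruction.

## III. The Tiled Polynomial Strategy and a Lower Bound

Suppose that $\ell$ divides $m$. Cut the $m\times m$ array of products $\mathbf a_i*\mathbf x_j$ into $\ell\times\ell$ tiles. A processor assigned to the tile $I\times J$ returns
$$\Big(\sum_{i\in I}\gamma^i\mathbf a_i\Big)*\Big(\sum_{j\in J}\gamma^j\mathbf x_j\Big)\tag{1}$$
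for its own nonzero $\gamma$. A tile has $2\ell-1$ anti-diagonal sums, and is decoded from $2\ell-1$ such outputs. Tolerating $T$ stragglers in this way takes
$$P_{\rm tiled}=\frac{m^2}{\ell^2}(2\ell-1+T)\tag{2}$$
processors. The next theorem shows how much room there is for improvement.

**Theorem 1.** *In a strategy of weight $\ell$, every sufficient set has at least $m^2/\ell$ processors. Moreover,*
$$P^*(m,\ell,T)\ge\frac{m^2}{\ell^2}\max\{\ell,T+1\}.$$

*Proof.* Fix a sufficient set, and let $\mathbf a$ be the $i$-th unit vector. If fewer than $m$ members read entry $i$ of $\mathbf a$, their maps $V_p$ impose fewer than $N$ linear conditions on $\mathbf x$. Some $\mathbf x\ne0$ then makes all outputs of the set zero, although $\mathbf a*\mathbf x\neq0$. So each of the $N$ entries is read by at least $m$ members, and the set has at least $Nm/(\ell s)=m^2/\ell$ members.

Now take both inputs to be unit vectors. This shows that for every pair $(i,j)$, a sufficient set contains a processor that reads both entry $i$ of $\mathbf a$ and entry $j$ of $\mathbf x$. To tolerate $T$ stragglers, there must be $T+1$ such processors for each pair. Hence $P\ell^2s^2\ge(T+1)N^2$. ∎

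**Comment:** The first argument is a kernel argument of the kind used in [3], and the second is the counting argument of [6]. Our main task is to show that both bounds can be met at once.

## IV. The Reflection Strategy

### A. Codes and three operations on them

An *$n$-code* is a list of linear functionals on real $n\times n$ matrices, one for each processor, of the form
$$y_p(M)=\sum_{i,j=0}^{n-1}u_p(i)v_p(j)M_{ij}.$$
It has weight $\ell$ if every $u_p$ and every $v_p$ has at most $\ell$ nonzero entries. Put $c_k(M)=\sum_{i+j=k}M_{ij}$ and $c=(c_k)_k$.

A set of processors is *spanning* if its functionals span every $c_k$. The *distance* of the code is the least number of nonzero values $y_p(M)$, over all $M$ with $c(M)\ne0$. By linear algebra, the distance exceeds $T$ exactly when deleting any $T$ processors leaves a spanning set.

An $m$-code gives a strategy in which processor $p$ returns $(\sum_i u_p(i)\mathbf a_i)*(\sum_j v_p(j)\mathbf x_j)$. Spanning sets are sufficient. Indeed, substitute $M_{ij}=\mathbf a_i*\mathbf x_j$, shift each $c_k$ by $ks$ places, and add.

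**Lemma 1.**

(a) *Tiling.* An $n$-code with $P_0$ processors gives an $m$-code with $\lceil m/n\rceil^2P_0$ processors, the same weight, and no smaller distance.

(b) *Product.* The functionals $y'_{p'}\otimes y''_{p''}$ from an $n'$-code and an $n''$-code form an $n'n''$-code. The numbers of processors multiply, the weights multiply, and the distance is at least the product of the distances.

(c) *Checksum.* The distance of an $m$-code of weight $\ell$ and positive distance can be raised by at least one by adding $\lceil m/\ell\rceil^2$ processors of weight $\ell$.

The proof is in Appendix A.

### B. A code of weight two

Let $n\ge3$ be odd, and set $\mathbf x_{-1}=\mathbf x_n=0$. The main processors of the *reflection code* compute
$$(\mathbf a_i+\mathbf a_{i'})*(\mathbf x_j-\mathbf x_{j-1}),\qquad i+i'+j\equiv0\pmod n.$$

More precisely, put $D_{ij}=M_{ij}-M_{i,j-1}$ for $0\le j\le n$, where $M_{i,-1}=M_{i,n}=0$. For each $j$, the reflection $i\mapsto(-i-j)\bmod n$ has one fixed point and $(n+1)/2$ orbits. For each $j$ and each orbit $O$, a main processor computes $\sum_{i\in O}D_{ij}$.

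Let $\bar k=(-k)\bmod n$. For each $0\le k<n$, two additional processors both compute $E_k=M_{\bar k,k}$.

**Lemma 2.** *The reflection code has weight two, distance at least two, and*
$$\tfrac12(n+1)^2+2n\le\tfrac12n^2(1+7/n)$$
*processors.*

*Proof.* The weight and the count are immediate. For $0\le k\le2n-2$, let
$$J_k=\{0,\dots,k\}\ \text{ if }k<n,\qquad J_k=\{k-n+1,\dots,n\}\ \text{ if }k\ge n.$$
For $j\in J_k$, the $j$-th reflection sends $k-j$ to $\bar k$. So $D_{k-j,j}+D_{\bar k,j}$ is the output of a main processor, or twice that output at a fixed point.

Sum these quantities over $j\in J_k$. The first terms run along an anti-diagonal and add up to $c_k-c_{k-1}$, where $c_{-1}=0$. The second terms all lie in row $\bar k$, so they telescope. Therefore
$$\sum_{j\in J_k}\big(D_{k-j,j}+D_{\bar k,j}\big)=c_k-c_{k-1}+\begin{cases}E_k,&k<n,\\-E_{k-n},&k\ge n.\end{cases}$$
This recovers $c_0,c_1,\dots$ in turn.

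The sum of all main outputs is $\sum_i\sum_{j=0}^nD_{ij}=0$, so any one of them is determined by the others. Each $E_k$ is computed twice. Hence any one processor can be deleted. ∎

For $n=7$, the code tolerates one straggler with 46 processors. The uncoded strategy uses 49 and tolerates none.

### C. The optimal number of processors

**Theorem 2.** *Let $m\to\infty$, and let $\ell\le m^{1/(10\log\log m)}$ be a power of two. Then, uniformly in $T\ge0$,*
$$P^*(m,\ell,T)=(1+o(1))\,\frac{m^2}{\ell^2}\max\{\ell,T+1\}.$$

*Proof.* Theorem 1 gives the lower bound. For the upper bound, write $\ell=2^\nu$, and let $n$ be the largest odd integer not exceeding $m^{1/(2\nu+2)}$. For large $m$ we have $\nu+1\le\log m/(4\log\log m)$. Hence $n\ge(\log m)^2-2$ and $\nu/n\to0$.

Let $G$ be the uncoded $n$-code, which has one processor for each entry. Take the product of $G$ with $\nu$ reflection codes. The result is an $n^{\nu+1}$-code, and $n^{\nu+1}\le\sqrt m$. Tiling it gives an $m$-code with weight $\ell$, distance at least $\ell$, and at most
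$$(1+m^{-1/2})^2(1+7/n)^\nu\,\frac{m^2}{\ell}=(1+o(1))\frac{m^2}{\ell}$$
processors. This settles the case $T+1\le\ell$.

For larger $T$, add $T+1-\ell$ checksums. Each costs $(1+o(1))m^2/\ell^2$ processors. ∎

### D. Comparison with tiled polynomial codes

By (2), the tiled strategy exceeds the optimum by the asymptotic factor
$$\frac{2\ell-1+T}{\max\{\ell,T+1\}}.$$
This equals $2-1/\ell$ at $T=0$ and $3-2/\ell$ at $T=\ell-1$. For $T<\ell$, all encoding coefficients of our code are $0$ or $\pm1$.

## V. The Nikodym Strategy

Reflection codes are designed for worst-case stragglers. If a fixed fraction of the processors is lost at random, we want small groups of processors that each form an MDS code. Polynomial codes provide this, but half of the anti-diagonals of a tile are less than half full, and each still costs a processor.

We therefore use a tile only for its longest anti-diagonals. We place the tiles so that their other anti-diagonals all fall in one sparse set, whose entries are computed separately. This requires a sparse set of integers that contains the continuations of many progressions, much as a Nikodym set contains a punctured line through each point. Green and Ruzsa [12] also use the Chinese remainder theorem to build small sets containing many progressions.

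### A. A partition of the integers

Fix integers $1\le d\le w$ and a real number $0<\delta<1$. Put
$$h=w-d+1,\qquad\Lambda=\{-(h-1),\dots,w-1\}\setminus\{0,\dots,d-1\}.$$
Let $p_\kappa$, for $\kappa\in\Lambda$, be the $|\Lambda|<2w$ smallest primes exceeding $4w/\delta$. Let $Q=d\prod_\kappa p_\kappa$, and let $Z$ be the set of integers divisible by some $p_\kappa$. The $j$-th prime is at most $j^2$ for $j\ge2$, so
$$\log Q=O(w\log(w/\delta)).\tag{3}$$

For $z\in d\mathbb Z$, define $v(z)\in\{1,\dots,Q\}$ by the congruences
$$v(z)\equiv1\pmod d,\qquad z+\kappa v(z)\equiv0\pmod{p_\kappa}\quad(\kappa\in\Lambda).$$
They have a unique solution, because $0<|\kappa|<p_\kappa$ and the moduli are coprime.

**Lemma 3.** *The progressions $\{z+kv(z):0\le k<d\}$, for $z\in d\mathbb Z$, partition $\mathbb Z$. Also, $z+\kappa v(z)\in Z$ for every $\kappa\in\Lambda$.*

*Proof.* The second statement holds by definition. For the first, fix $0\le k<d$. The map $z\mapsto z+kv(z)$ sends $d\mathbb Z$ into $k+d\mathbb Z$ and commutes with translation by $Q$. Modulo $p_\kappa$, it is multiplication by $(\kappa-k)/\kappa$, which is a unit since $0<|\kappa-k|<2w$. So it is a bijection between the corresponding residue classes modulo $Q$, and hence a bijection from $d\mathbb Z$ onto $k+d\mathbb Z$. ∎

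### B. The code

Let $n\ge Q$ and $r\ge d$. Extend $n\times n$ matrices by zero to $\mathbb Z^2$.

For each $z\in d\mathbb Z$, with $v=v(z)$, partition $\mathbb Z$ into progressions $\{i_0+iv:0\le i<h\}$. Each of them defines a *tile* with entries
$$(i_0+iv,\ z-i_0+jv),\qquad0\le i<h,\quad-(h-1)\le j<d.$$
The tile has $h\le w$ rows and $w$ columns. Let $\beta_k$ be the sum of $M$ over its entries with $i+j=k$. These entries lie on the anti-diagonal $z+kv$.

The *core* of the tile consists of the $hd$ entries with $0\le i+j<d$, and $\beta_0,\dots,\beta_{d-1}$ are its *core sums*. By Lemma 3, the cores partition $\mathbb Z^2$, and every entry of a tile outside its core lies on an anti-diagonal in $Z$. We keep the tiles whose cores meet the $n\times n$ square.

The *Nikodym code* has two kinds of processors.

- Each kept tile has $r$ processors. For $\gamma=1,\dots,r$, they compute
$$\sum_{i,j}\gamma^i\gamma^jM_{i_0+iv,\,z-i_0+jv}=\sum_k\gamma^k\beta_k.$$
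- Each entry of the square whose anti-diagonal is in $Z$ is computed by $r$ uncoded processors. We call these entries *special*.

A set of processors is *good* for a tile if it contains at least $d$ of that tile's processors and a copy of each special entry in the tile.

**Lemma 4.** *The Nikodym code has weight $w$, and its number of processors is at most*
$$\frac{r(n+2wQ)^2}{hd}+r\delta n^2.\tag{4}$$
*A set that is good for a tile spans the core sums of that tile. Every $c_k$ is a sum of core sums.*

*Proof.* Two entries of a tile differ by less than $wQ$ in each coordinate. So the kept cores are disjoint subsets of a square of side $n+2wQ$, which bounds the number of tiles. Each row has at most $\sum_\kappa 2n/p_\kappa\le\delta n$ special entries. This proves (4).

A good set spans $\beta_\kappa$ for each $\kappa\in\Lambda$, since this is a sum of special entries. After subtracting these terms, $d$ processors of the tile give an invertible Vandermonde system for $\beta_0,\dots,\beta_{d-1}$. The last statement holds because the cores partition the plane. ∎

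**Comment:** For $d=1$, the cores, restricted to non-special entries, are induced matchings that cover a nearly complete bipartite graph. Alon, Moitra and Sudakov [13] constructed such covers by other methods. Taking $d>1$ is what gives each tile an MDS code of high rate.

### C. Worst-case stragglers at other weights

**Theorem 3.** *Fix an odd integer $g$. Let $m\to\infty$ and $\ell=2^\nu g\le m^{1/(10\log\log m)}$. The conclusion of Theorem 2 holds whenever $T+1\le\ell/g$ or $T+1\ge\ell g$. For the remaining $T$,*
$$P^*(m,\ell,T)\le(1+o(1))\,\frac{m^2}{\ell^2}\Big(\ell+T+1-\frac{\ell}{g}\Big),$$
*which is asymptotically within a factor of two of Theorem 1.*

The proof is in Appendix B.

### D. Independent stragglers

**Theorem 4.** *Suppose that each processor finishes independently with a fixed probability $q\in(0,1)$. Let $m\to\infty$, with $\ell/\log m\to\infty$ and $\ell\le m^{0.41}$.*

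(a) *There are strategies of weight $\ell$ with $P\le(1+o(1))\,m^2/(q\ell)$ whose failure probability is at most $1/m$.*

(b) *For fixed $\varepsilon>0$, every strategy of weight $\ell$ with $P\le(1-\varepsilon)m^2/(q\ell)$ fails with probability tending to one.*

Part (b) follows from Theorem 1 and Chebyshev's inequality, since success requires $m^2/\ell$ processors to finish. Part (a) is proved in Appendix C. The tiled polynomial strategy needs $(2\ell-1)m^2/\ell^2$ processors to finish, which is asymptotically twice as many.

**Comment:** Part (a) is false for $\ell=o(\log m)$. We use Finner's inequality [14]: if each of a family of independent variables affects at most $L$ of the events $A_j$, then $\Pr(\bigcap_j A_j)\le\prod_j\Pr(A_j)^{1/L}$. Apply it with $L=\ell^2s^2$ to the $N^2$ events that a given pair of entries is read by some processor that finishes. A pair is read by at most $P\ell^2/m^2$ processors on average. By convexity, the success probability is at most
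$$\exp\big(-(m/\ell)^2(1-q)^{P\ell^2/m^2}\big).$$
This tends to zero if $P=O(m^2/\ell)$ and $\ell=o(\log m)$.

## VI. Asymptotic Analysis of Deadlines

We now fix $N$, $P$ and $\ell$, and optimize over the piece length $s$ and the strategy. Let $P^f(t)$ be the probability that the processors finishing by time $t$ are not sufficient. Following [1], we first consider the exponent
$$E=-\lim_{t\to\infty}t^{-\alpha}\log P^f(t).$$

**Theorem 5.** *Let $N,P\to\infty$ with $\log P=o(\log N)$, and let $\ell\le e^{\sqrt{\log P}}$ be a power of two. The largest exponent among strategies of weight $\ell$ is*
$$E^*=(1+o(1))\Big(\frac{\mu}{2CN\log N}\Big)^\alpha\times\begin{cases}P\ell^\alpha,&\alpha\le2,\\ \ell\,(P\ell)^{\alpha/2},&\alpha>2.\end{cases}$$

*Proof.* Let $\Delta\ge1$ be the least number of stragglers that can cause failure. Then
$$(1-F_s(t))^\Delta\le P^f(t)\le\binom P\Delta(1-F_s(t))^\Delta,$$
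so $E=\Delta\,(\mu/(2Cs\log2s))^\alpha$.

Theorem 1 gives $m^2\le P\ell$ and $\Delta\le\min\{P,P\ell^2/m^2\}$. In particular $m=N^{o(1)}$, so $\log2s=(1+o(1))\log N$. It remains to maximize $\Delta m^\alpha$. The quantity $\min\{P,P\ell^2/m^2\}\,m^\alpha$ is largest at $m=\ell$ when $\alpha\le2$, and at $m=\sqrt{P\ell}$ when $\alpha>2$. This proves the upper bound.

For $\alpha\le2$, the polynomial code with $m=\ell$ has $\Delta=P-2\ell+2$. For $\alpha>2$, Theorem 2 gives $\Delta\ge\ell$ with $m=(1-o(1))\sqrt{P\ell}$. ∎

**Comment:** The best design changes at $\alpha=2$. Up to that value, a single polynomial code is asymptotically optimal. Beyond it, one should use the shortest pieces that the weight permits. For $\alpha=4$ and $\ell\ge2$, optimizing (2) over $T$ shows that reflection codes beat every tiled polynomial code by an asymptotic factor of at least $8(\ell-1)/\ell$ in the exponent.

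We next find the earliest deadline that can be met with probability tending to one. Put
$$s_0=\frac N{\sqrt{P\ell}},\qquad q(u)=1-e^{-(\mu u)^\alpha},\qquad\theta=\min_{u>0}\frac{1+u}{\sqrt{q(u)}},\qquad t^*=2C\theta s_0\log2s_0.$$

**Corollary 1.** *Let $P,s_0\to\infty$, with $\ell/\log P\to\infty$ and $\ell\le P^{1/4}$. Fix $0<\varepsilon<1$. Some strategy of weight $\ell$ meets the deadline $(1+\varepsilon)t^*$ with probability tending to one. Every such strategy meets the deadline $(1-\varepsilon)t^*$ with probability tending to zero.*

*Proof.* Let $u$ attain the minimum in $\theta$. At time $(1+u)\,2Cs\log2s$, each processor has finished with probability $q(u)$. Theorem 4 applies with $m=(1-o(1))\sqrt{q(u)P\ell}$, because then $\ell=O(m^{0.4})$. This gives $s=(1+o(1))s_0/\sqrt{q(u)}$, and the time is $(1+o(1))t^*$.

Conversely, Theorem 1 forces $s\ge s_0$. Write $(1-\varepsilon)t^*=(1+u)\,2Cs\log2s$. We may assume $u>0$, since otherwise no processor finishes. Then
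$$(1+u)s\le(1-\varepsilon)\theta s_0\le(1-\varepsilon)(1+u)s_0/\sqrt{q(u)}.$$
It follows that $q(u)P\le(1-\varepsilon)^2m^2/\ell$ and $m^2/\ell\ge P/\theta^2\to\infty$. Theorem 1 and Chebyshev's inequality finish the proof. ∎

The same converse, with $(2\ell-1)m^2/\ell^2$ in place of $m^2/\ell$, shows that tiled polynomial codes need a deadline of at least $(\sqrt2-o(1))t^*$.

## VII. Discussion

In the ranges covered by Theorems 2 and 4, two elementary counting bounds are the only asymptotic obstacles to low-weight coded convolution. The weight-two reflection code already helps with seven pieces. The Nikodym codes need very large $m$, and we have not studied their numerical stability.

Two questions remain open. The first is whether Theorem 1 is tight inside the window left by Theorem 3, for example at $\ell=3$, $T=2$. The second is how large the weight can be before the factor two of [3] returns. Our exponent $0.41$ comes from $2-\log_23=0.415\ldots$, and we do not know whether it can be improved.

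## Appendix A: Operations on Codes

*Proof of Lemma 1.* (a) Pad $M$ with zeros, and apply the code to each $n\times n$ block. The sequence $c(M)$ is a sum of shifts of the corresponding sequences of the blocks. So if $c(M)\ne0$, some block has a nonzero sequence.

(b) Write row and column indices as $i=i'+n'i''$ and $j=j'+n'j''$. Then
$$c_k=\sum_{k'+n'k''=k}c'_{k'}\otimes c''_{k''}.\tag{5}$$
The claims about processors and weights are immediate. Let the two distances be $\Delta'$ and $\Delta''$, and suppose that $c(M)\ne0$. By (5), $(c'_{k'}\otimes c''_{k''})(M)\ne0$ for some $k',k''$.

Apply the first code to the matrix $(\mathrm{id}\otimes c''_{k''})(M)$. At least $\Delta'$ indices $p'$ have $(y'_{p'}\otimes c''_{k''})(M)\ne0$. For each of them, apply the second code to the matrix $(y'_{p'}\otimes\mathrm{id})(M)$. At least $\Delta''$ indices $p''$ have $(y'_{p'}\otimes y''_{p''})(M)\ne0$.

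(c) Let $\Delta$ be the distance. For a set $S$ of $\Delta$ processors, let $W_S$ be the space of matrices on which all processors outside $S$ vanish. Fix $p\in S$. If $M\in W_S$ and $y_p(M)=0$, then $c(M)=0$ by the definition of distance. Hence $c(W_S)$ has dimension at most one.

Up to scaling, the matrices in $\bigcup_SW_S$ therefore give only finitely many nonzero polynomials $\sum_kc_k(M)z^k$. Choose a real $\gamma\neq0$ that is a root of none of them. Cut the array into $\lceil m/\ell\rceil^2$ tiles with sides at most $\ell$, and add the processor (1) with this $\gamma$ for each tile.

The new outputs sum to $\sum_kc_k(M)\gamma^k$. So if $c(M)\ne0$ and exactly $\Delta$ old outputs are nonzero, at least one new output is nonzero as well. ∎

## Appendix B: Weights That Are Not Powers of Two

*Proof of Theorem 3.* We repeat the proof of Theorem 2 with two other choices of the $n$-code $G$. Recall that $n\to\infty$.

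First let $G$ be the Nikodym code with $w=g$ and $d=r=1$, where $\delta\to0$ slowly enough that $Q=o(n)$. By Lemma 4, it has weight $g$, positive distance, and at most $(1+o(1))n^2/g$ processors. The resulting $m$-code has weight $\ell$, distance at least $\ell/g$, and at most $(1+o(1))m^2/\ell$ processors. This settles $T+1\le\ell/g$. Adding $T+1-\ell/g$ checksums gives the bound inside the window.

Next let the processors of $G$ compute the $(n+g-1)^2$ coefficients of
$$(1-y)^{g-1}(1-z)^{g-1}\sum_{i,j}M_{ij}y^iz^j.$$
This banded code, similar to those in [4], [5], has weight $g$. By Descartes' rule of signs, a nonzero real polynomial divisible by $(1-z)^{g-1}$ has at least $g$ terms. Applying this in each variable shows that $G$ has distance at least $g^2$.

The resulting $m$-code has weight $\ell$, distance at least $2^\nu g^2=\ell g$, and at most
$$(1+o(1))\frac{m^2}{2^\nu}=(1+o(1))\frac{m^2}{\ell^2}\,\ell g$$
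processors. Adding $T+1-\ell g$ checksums settles $T+1\ge\ell g$. ∎

## Appendix C: Independent Stragglers

*Proof of Theorem 4(a).* Fix a small $\varepsilon>0$. We take the product of three codes. The first absorbs most stragglers, the second makes the remaining failures rare enough for a union bound, and the third raises the weight to $\ell$. Constants in $O(\varepsilon)$ are absolute.

**Two Nikodym codes.** For large $w$, put
$$d=\lceil\varepsilon w\rceil,\qquad\delta=\varepsilon/w^2,\qquad n=\lceil2wQ/\varepsilon\rceil.$$
Let $\mathcal N_1$ and $\mathcal N_2$ be the Nikodym $n$-codes with
$$r_1=\lceil(1+\varepsilon)d/q\rceil,\qquad r_2=\lceil(1+\varepsilon)d\rceil.$$
We have $h\ge(1-\varepsilon)w$ and $\delta\le\varepsilon/(hd)$. By (4), the two codes have at most $(1+O(\varepsilon))n^2/(qw)$ and $(1+O(\varepsilon))n^2/w$ processors. By (3), $\log n=O_\varepsilon(w\log w)$.

Suppose that each processor of $\mathcal N_1$ is present independently with probability $q$. By the Chernoff bound, the present set fails to be good for a given tile with probability at most
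$$\Pr(\mathrm{Bin}(r_1,q)<d)+w^2(1-q)^{r_1}\le\eta:=e^{-A_1w}$$
for large $w$, where $A_1=A_1(\varepsilon,q)>0$.

Suppose next that each processor of $\mathcal N_2$ is absent independently with probability at most $\eta$. A given tile fails only if more than $\varepsilon d$ of its own processors are absent, or all $r_2$ copies of one of its special entries are absent. This has probability at most
$$(2^{r_2}+w^2)\,\eta^{\varepsilon d}\le e^{-A_2w^2}\tag{6}$$
for large $w$, where $A_2=A_2(\varepsilon,q)>0$.

**A truncated Karatsuba code.** We define a $2^\nu$-code $\mathcal K(\nu,b)$ of weight $2^b$. If $\nu=0$ or $b=0$, it is uncoded. Otherwise, split $M$ into four equal blocks. Apply $\mathcal K(\nu-1,b)$ to each of the two diagonal blocks, and apply $\mathcal K(\nu-1,b-1)$ to the sum of all four blocks.

By subtraction we obtain $c$ for the sum of the two off-diagonal blocks, and hence $c(M)$. So the full set of processors is spanning. Its size is at most $4^\nu/2^b+3^\nu$, by induction from
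$$2\Big(\frac{4^{\nu-1}}{2^b}+3^{\nu-1}\Big)+\Big(\frac{4^{\nu-1}}{2^{b-1}}+3^{\nu-1}\Big)=\frac{4^\nu}{2^b}+3^\nu.$$

**Parameters.** Let $A=3/A_2$. Let $b$ be the largest integer with $2^b\le\ell/(2A\log m)$, and put $w=\lfloor\sqrt{\ell/2^b}\rfloor$. For large $m$ we have $b\ge0$ and
$$A\log m\le w^2\le4A\log m,\qquad(1-o(1))\ell\le w^22^b\le\ell.$$
In particular, $n=m^{o(1)}$.

Let $\nu$ be the largest integer with $n^22^\nu\le\varepsilon m$, so that $2^\nu=m^{1-o(1)}$. Since $2^b\le m^{0.41}$ and $0.41<2-\log_23$, we have $3^\nu=o(4^\nu/2^b)$.

Take the product $\mathcal N_1\otimes\mathcal N_2\otimes\mathcal K(\nu,b)$, and tile it to an $m$-code. Tiling loses a factor of at most $(1+\varepsilon)^2$. For large $m$, the code has weight $\ell$ and
$$P\le(1+O(\varepsilon))\frac{m^2}{q\ell}\le m^2.$$

**Decoding.** Within one block of the tiling, processors are triples $(p_1,p_2,p_3)$. Fix a block, a processor $p_3$ of $\mathcal K(\nu,b)$, a tile $\tau_1$ of $\mathcal N_1$, and a tile $\tau_2$ of $\mathcal N_2$.

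Call $p_2$ *present* if the set $\{p_1:(p_1,p_2,p_3)\text{ finishes}\}$ is good for $\tau_1$. Different $p_2$ involve disjoint sets of processors. So these events are independent, and each fails with probability at most $\eta$.

If $p_2$ is present, Lemma 4 shows that the finished processors span $\beta\otimes y_{p_2}\otimes y_{p_3}$ for every core sum $\beta$ of $\tau_1$. If the present set is good for $\tau_2$, they therefore span $\beta\otimes\beta'\otimes y_{p_3}$ for all core sums $\beta$ of $\tau_1$ and $\beta'$ of $\tau_2$. By (6), this fails with probability at most $e^{-A_2w^2}\le m^{-3}$.

There are at most $P\le m^2$ choices of the block, $p_3$, $\tau_1$ and $\tau_2$. So with probability at least $1-1/m$, all of these functionals are spanned. By Lemma 4 and (5), every $c_k$ is then spanned too. Letting $\varepsilon\to0$ slowly with $m$ completes the proof. ∎
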